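# Variable-Number Sample-Path Optimization Without Forced Sample Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** A variable-number sample-path method minimizes an expectation by descending on averages over one stored sequence of scenarios, which it lengthens when a statistical test fails. Deng and Ferris obtained almost sure convergence by assuming that their Bayesian test is accurate. Later adaptive sampling methods force the sample number to infinity instead. We give a derivative-free trust region method that needs neither device. Its test includes one scenario that takes no part in the step. We assume twice continuously differentiable sample functions whose derivatives have integrable bounds on compact sets. If the extra scenario is redrawn at each iteration, every limit point is stationary with probability one. If it is the next scenario of the stored sequence, a whole run may draw only finitely many scenarios. The conclusion then holds provided that the sample gradient has no atom at zero at any nonstationary point, and this condition cannot be dropped. Without the extra scenario, two initial scenarios suffice for Gaussian outputs, and $n+1$ is the exact number needed for analytic models on $\mathbb R^n$ whose random input has a density.

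**Keywords** sample-path method, adaptive sampling, common random numbers, Bayesian test, trust region method

## 1 Introduction

In simulation-based optimization, the objective is the mean output of a random experiment and derivatives are usually unavailable. We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\xi)], \tag{1.1}$$

where one simulation run returns one value of $F$. The *sample-path method* [16] draws independent copies $\xi_1,\xi_2,\dots$ of $\xi$, which we call *scenarios*, and works with

$$\hat f^N=\frac1N\sum_{i=1}^N F_i,\qquad F_i=F(\cdot,\xi_i). \tag{1.2}$$

Deng and Ferris [7] introduced the *variable-number sample-path* (VNSP) scheme. At iteration $k$ it takes a trust region step on $\hat f^{N_k}$, and it raises $N_k$ only when a Bayesian test finds the step unreliable. The limit $N_\infty=\lim N_k$ may therefore be finite, which distinguishes the scheme from the variable-sample methods of [10].

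Their main theorem states that every limit point is stationary with probability one (w.p.1). It assumes global derivative bounds, lower bounds on the objectives, bounded fourth moments and summable significance levels. It also assumes (their Assumption 4) that the estimated posterior risk is always close to the true probability of a bad step. This last hypothesis is about the algorithm, and it is not verified for any class of problems. Verification is difficult because the iterates depend on the very scenarios that are being tested.

Later work avoids this difficulty in several ways. STORM [6] requires conditionally accurate estimates. ASTRO-DF [18] imposes a deterministic lower bound, or *floor*, on the sample number. Its analysis with common random numbers [9] draws new scenarios at each iteration, and leaves their reuse across iterations open. The most recent results [8, 17] reuse scenarios within an iteration, under a Bernstein condition. They keep a floor of order $\Delta_k^{-2}$ times a logarithm, where $\Delta_k$ is the trust region radius, and [17] notes that its accuracy analysis uses no other property of the sampling rule. The convergence theory for the tests in [4, 5] uses true variances. Retrospective approximation [13] sends the sample number to infinity by design, and the method of [3] solves a fixed sample problem. Stochastic gradient methods can exploit noise that vanishes at the solution [20], but they keep drawing scenarios.

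We know of no theorem that gives almost sure convergence, under hypotheses on the problem alone, for a method that may stop drawing scenarios. Our purpose is to prove one and to identify its limits. We add to the test a single *validation scenario* that is not used in the step. For twice continuously differentiable sample functions with integrable local derivative bounds, we prove the following.

- If the validation scenario is redrawn at each iteration, every limit point is stationary w.p.1. There is no floor, and the significance levels may be constant. Assumptions 2–6 of [7] are not needed (Theorem 1).
- If the validation scenario is $\xi_{N_k+1}$, the same holds provided that $P(\nabla F(x,\xi)=0)=0$ at every nonstationary $x$. In either version, limit points are second-order stationary when $N_\infty=\infty$ (Theorem 1).
- In both cases, global derivative bounds, a lower bound on $f$ and one additional sampling rule give $\nabla f(x_k)\to0$ (Theorem 2).
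- Without validation, the test is sound from $N_0=2$ for Gaussian outputs. For analytic models with a density, it is sound in general exactly when $N_0\ge n+1$ (Theorem 3).
- The condition on atoms cannot be removed for methods that stop drawing scenarios on noise-free problems (Theorem 4).

A small example shows why some condition is needed. Let

$$F(x,\xi)=\sqrt{1+\|x\|^2}+\xi\sin x_{(1)},\qquad \xi\in\{0,1\}. \tag{1.3}$$

If $\xi=0$ surely, one scenario identifies the solution $x=0$. If $\xi$ is a fair coin, the origin is not stationary, yet any given finite number of scenarios are all zero with positive probability. A method that stops drawing scenarios on the first problem will sometimes stop at the wrong point on the second.

Several ingredients are borrowed. The test is that of [7], and quadratic interpolation with a separate resolution parameter follows Powell [15]. Assessing a solution on independent scenarios is classical [12], as is returning to the best point visited [2]. The dimension count in Theorem 3(ii) follows [1, 19].

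Section 2 describes the models, the algorithm and the test. Section 3 proves convergence. Section 4 bounds the number of scenarios and evaluations, and discusses examples.

## 2 The Validated VNSP Algorithm

The following assumption is in force throughout. It follows from Assumption 1 of [7] when $f$ is finite.

**Assumption 1** *The function $F(x,\cdot)$ is measurable for each $x$, and $F(0,\xi)$ is integrable. Each $F(\cdot,\xi)$ is twice continuously differentiable. For every $R>0$, the variable*

$$K_R(\xi)=\sup_{\|x\|\le R}\big(\|\nabla F(x,\xi)\|+\|\nabla^2F(x,\xi)\|\big)$$

*is integrable.*

By dominated convergence, $f$ is twice continuously differentiable and its derivatives may be taken under the expectation. Define

$$p(x)=P\big(\nabla F(x,\xi)=0\big).$$

A point with $p(x)=1$ is stationary for $f$, and its gradient noise vanishes. The next assumption is used only where stated.

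**Assumption 2** *If $\nabla f(x)\ne0$, then $p(x)=0$.*

We call a problem *Gaussian* if all finite-dimensional distributions of $F(\cdot,\xi)$ are normal. This is the model behind the posterior in [7]. We call it *analytic* if $\xi$ has a density on a connected open set $\Xi\subset\mathbb R^d$ and $F$ is real analytic on $\mathbb R^n\times\Xi$. In both cases $p$ takes only the values 0 and 1, so Assumption 2 holds.

### 2.1 Properties of the quadratic models

Fix a set $Y$ of $(n+1)(n+2)/2$ points in the unit ball on which quadratic interpolation is uniquely solvable. For a function $\phi$, let $g(\phi;x,\delta)$ and $G(\phi;x,\delta)$ be the gradient and Hessian at $x$ of its quadratic interpolant on $x+\delta Y$. Both are linear in $\phi$.

**Lemma 1** *Let $\phi\in C^2$ and $\omega=\sup_{\|y-x\|\le\delta}\|\nabla^2\phi(y)-\nabla^2\phi(x)\|$. There is a constant $C_Y$, depending only on $Y$, such that*

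$$\|g(\phi;x,\delta)-\nabla\phi(x)\|\le C_Y\delta\omega,\qquad \|G(\phi;x,\delta)-\nabla^2\phi(x)\|\le C_Y\omega .$$

*Proof* The second-order Taylor polynomial at $x$ is reproduced exactly, and the remainder is at most $\omega\delta^2/2$ at each node. After rescaling the nodes to $Y$, the coefficients of the interpolant are fixed linear functions of the nodal values. □

**Lemma 2** *W.p.1, $\hat f^N$ and its first two derivatives converge to those of $f$, uniformly on compact sets.*

*Proof* Sample means of an integrable random element of a separable Banach space converge w.p.1 [11]. Apply this to the $C^2$ functions on each closed ball of integer radius. □

For a model $m(s)=g^Ts+\frac12s^TGs$, the *predicted reduction* $\pi(\Delta)=-\min_{\|s\|\le\Delta}m(s)$ is nondecreasing in $\Delta$ and continuous in $(g,G)$. The Cauchy step [14] and a step along an eigenvector give

$$\pi(\Delta)\ge\tfrac12\|g\|\min\Big\{\frac{\|g\|}{1+\|G\|},\Delta\Big\},\qquad \pi(\Delta)\ge-\tfrac12\lambda_{\min}(G)\Delta^2. \tag{2.1}$$

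### 2.2 The main iteration

Choose $x_0\in\mathbb R^n$, an integer $N_0\ge1$, a radius $\bar\Delta>0$, and constants $\eta,\bar\alpha\in(0,1)$ and $\kappa\in(0,\frac12)$. Choose also three deterministic sequences:

- resolutions $\delta_k\in(0,\bar\Delta]$ with $\delta_k\to0$;
- tolerances $\tau_k\ge0$ with $\tau_k\to0$;
- significance levels $\alpha_k\in(0,\bar\alpha]$.

A *stage* is a maximal block of iterations with the same sample number. The algorithm keeps an archive $\mathcal A$ of points, which is initially empty. Ties are broken by a fixed measurable rule.

**Algorithm 1** *For $k=0,1,\dots$, write $\phi_k=\hat f^{N_k}$ and do the following.*

1. *Form the model $m_k$ with $g_k=g(\phi_k;x_k,\delta_k)$ and $G_k=G(\phi_k;x_k,\delta_k)$. Denote its predicted reduction by $\pi_k$.*
2. *For $\Delta=2^{-i}\bar\Delta$, $i=0,\dots,k$, let $s$ minimize $m_k$ over $\|s\|\le\Delta$. Accept the first $s$ for which*
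$$\phi_k(x_k)-\phi_k(x_k+s)\ge\eta\,\pi_k(\Delta)>0,$$
*and set $z_k=x_k+s$. If none is accepted, set $z_k=x_k$.*
3. *Apply the test of Section 2.3. If it passes, set $N_{k+1}=N_k$ and $x_{k+1}=z_k$.*
4. *Otherwise end the stage and set $N_{k+1}=2N_k$. For each integer $m\ge0$, add to $\mathcal A$ the last point $z_i$ of this stage with $\|z_i\|\le2^m$, if there is one. Let $x_{k+1}$ minimize $\hat f^{N_{k+1}}$ over $\mathcal A$.*

Step 4 adds finitely many points, and $z_k$ is among them. The archive protects the method against excursions to distant regions where (1.2) is inaccurate.

We also allow *optional doublings*: Step 4 may be taken after a passed test, by any rule that depends only on $k$, $N_k$ and $z_0,\dots,z_k$. The *standard choice* of parameters means $\delta_k=2^{-k}\bar\Delta$, $\tau_k=1/(k+1)$, and no optional doublings.

### 2.3 The Bayesian test with a validation scenario

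Let $\zeta_k$ be the validation scenario, and set

$$g_{k,i}=g(F_i;x_k,\delta_k),\qquad v_k=g(F(\cdot,\zeta_k);x_k,\delta_k),$$

$$S_k=\frac1{N_k}\Big[\sum_{i=1}^{N_k}(g_{k,i}-g_k)(g_{k,i}-g_k)^T+(v_k-g_k)(v_k-g_k)^T\Big]. \tag{2.2}$$

We consider three versions of the algorithm.

- In the *renewal* version, the $\zeta_k$ are independent copies of $\xi$, independent of $(\xi_i)$.
- In the *look-ahead* version, $\zeta_k=\xi_{N_k+1}$. A run then draws only $N_\infty+1$ scenarios in total.
- In the *unvalidated* version, the last term of (2.2) is omitted, as in [7].

Following [7], take $\tilde g\sim N(g_k,S_k/N_k)$ as the posterior law of the expected model gradient. The Bayes risk of an insufficient reduction is

$$R_k=\Pr\big(\kappa\,\psi_k(\|\tilde g\|)>\pi_k(\bar\Delta)\big),\qquad \psi_k(u)=u\min\Big\{\frac u{1+\|G_k\|},\bar\Delta\Big\},$$

where the probability refers to $\tilde g$ alone. The test *fails* if both $\operatorname{tr}S_k>\tau_k$ and $R_k>\alpha_k$, and passes otherwise. We never assume that $R_k$ approximates a true error probability. Only the following two bounds are used.

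**Lemma 3** *(a) If $S_k\neq0$, $u\ge0$ and $\kappa\psi_k(u)\ge\pi_k(\bar\Delta)$, then $R_k\ge1-u\sqrt{nN_k/\operatorname{tr}S_k}$.*

*(b) There is a constant $C_\kappa$ such that $R_k\|g_k\|^2\le C_\kappa\operatorname{tr}S_k/N_k$.*

*Proof* (a) Since $\psi_k$ is strictly increasing, $R_k\ge\Pr(\|\tilde g\|>u)$. Some one-dimensional projection of $\tilde g$ has variance at least $\operatorname{tr}S_k/(nN_k)$. Bounding its density over $[-u,u]$ gives the claim.

(b) Put $c=(2\kappa)^{-1/2}>1$. If $\|\tilde g\|\le c\|g_k\|$, then (2.1) gives
$$\kappa\psi_k(\|\tilde g\|)\le\tfrac12\psi_k(\|g_k\|)\le\pi_k(\bar\Delta).$$
Hence $R_k\le\Pr(\|\tilde g-g_k\|>(c-1)\|g_k\|)$, and Chebyshev's inequality applies. □

## 3 Convergence Analysis

We first show that the algorithm solves whichever problem it ends up working on. We then show that it cannot settle on a misleading finite sample.

Put $\phi=\hat f^{N_\infty}$ if $N_\infty<\infty$, and $\phi=f$ otherwise. We work on the event of Lemma 2. In either case, $\phi_k\to\phi$ together with two derivatives, uniformly on compact sets.

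**Lemma 4** *In every version, each limit point $x^*$ of $\{x_k\}$ satisfies $\nabla\phi(x^*)=0$ and $\nabla^2\phi(x^*)\succeq0$.*

*Proof* Let $x_k\to x^*$ along an index set $\mathcal K$, and suppose the conclusion fails. By Lemma 1, $g_k\to\nabla\phi(x^*)$ and $G_k\to\nabla^2\phi(x^*)$ along $\mathcal K$. Let $\pi$ be the predicted reduction of the limiting model. By (2.1), there is $c>0$ with $\pi(\Delta)\ge c\Delta^2$ for all $\Delta\le\bar\Delta$.

The Taylor remainder of $\phi$ on the ball of radius $\Delta$ about $x^*$ is $o(\Delta^2)$. Choose $\Delta^*=2^{-i}\bar\Delta$ for which it is less than $(1-\eta)\pi(\Delta^*)$. For large $k\in\mathcal K$, the step for the radius $\Delta^*$ then meets the condition in Step 2. The accepted radius is therefore at least $\Delta^*$, and there is $d>0$ with

$$\phi_k(z_k)\le\phi_k(x_k)-d\qquad\text{for all large }k\in\mathcal K. \tag{3.1}$$

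*Case (a): $N_\infty<\infty$.* The sequence $\phi(x_k)$ is eventually nonincreasing, so it converges to $\phi(x^*)$. This contradicts (3.1).

*Case (b): $N_\infty=\infty$.*Choose $m$ with $2^m>\|x^*\|+\bar\Delta$. For large $k\in\mathcal K$ we have $\|z_k\|\le2^m$. The stage containing $k$ eventually ends, and it archives a point $a$ with $\|a\|\le2^m$ and $\phi_k(a)\le\phi_k(z_k)$. Take $k$ large enough that (3.1) and uniform convergence on this ball give

$$f(a)\le f(x^*)-d/2 .$$

Now keep $a$ fixed. Every later stage starts from a point at least as good as $a$, and descends from there. Thus $\phi_l(x_l)\le\phi_l(a)$ for all large $l$. Letting $l\to\infty$ in $\mathcal K$ gives $f(x^*)\le f(a)$, a contradiction. □

**Lemma 5** *Suppose that $N_\infty<\infty$ and $x_k\to x^*$ along $\mathcal K$. Then $\nabla F_i(x^*)=0$ for all $i\le N_\infty$. In the two validated versions, also $v_k\to0$ along $\mathcal K$.*

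*Proof* All limits are along $\mathcal K$. By Lemmas 1 and 4, $g_k\to0$ and $G_k$ tends to a positive semidefinite matrix. Hence $\pi_k(\bar\Delta)\to0$, and the numbers $u_k$ defined by $\kappa\psi_k(u_k)=\pi_k(\bar\Delta)$ tend to zero.

Suppose $\operatorname{tr}S_k\ge c>0$ on an infinite subset of $\mathcal K$. By Lemma 3(a), $R_k\to1$ on that subset. The test then fails infinitely often, which contradicts $N_\infty<\infty$. So $\operatorname{tr}S_k\to0$. It follows from (2.2) that every $g_{k,i}$ tends to zero, as does $v_k$ when present. Finally, $g_{k,i}\to\nabla F_i(x^*)$ by Lemma 1. □

The scenarios in the model can agree at $x^*$ merely because $x^*$ was fitted to them. The validation scenario cannot be fitted in this way. It affects when a stage ends, but it does not affect the path followed during the stage.

**Lemma 6** *Let $U$ be a countable union of compact sets. Suppose that $p=0$ on $U$ in the look-ahead version, or that $p<1$ on $U$ in the renewal version. Then, with probability zero, $N_\infty<\infty$ and $\{x_k\}$ has a limit point in $U$.*

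*Proof* The event is measurable, since having a limit point in a compact set $K$ means that $\liminf\operatorname{dist}(x_k,K)=0$. By countable additivity, we may fix $N=2^jN_0$ and $t$, and consider runs whose final stage has sample number $N$ and starts at iteration $t$.

Define the *continuation* $y_t,y_{t+1},\dots$ by starting at $x_t$ and repeating Steps 1 and 2 on $\hat f^N$ forever, ignoring the test. If the stage never ends, then $x_k=y_k$ for all $k\ge t$.

*Look-ahead version.* Earlier stages, if any, used only scenarios with index at most $N/2+1\le N$. So the start of the stage and the continuation are determined by $\xi_1,\dots,\xi_N$. Fix these variables.

If the continuation has a limit point in $U$, choose one such point $y^*$ and a subsequence converging to it. Along this subsequence,
$$g(F_{N+1};y_k,\delta_k)\to\nabla F_{N+1}(y^*).$$
By Lemma 5, the stage can last forever only if this limit is zero. Since $\xi_{N+1}$ is independent of the fixed variables, this has probability $p(y^*)=0$.

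*Renewal version.* Fix all the $\xi_i$ and $\zeta_0,\dots,\zeta_{t-1}$. These determine the continuation. Choose $y^*\in U$ and a subsequence as before. Since $p(y^*)<1$, Lemma 1 and Fatou's lemma give $c,q>0$ such that

$$P\big(\|g(F(\cdot,\zeta_k);y_k,\delta_k)\|>c\big)\ge q$$

for all large $k$ in the subsequence. These events are independent, so infinitely many of them occur w.p.1. By Lemma 5, the stage lasts forever with probability zero.

In both cases Fubini's theorem completes the proof. □

**Theorem 1** *Let Assumption 1 hold. Use either the renewal version, or the look-ahead version together with Assumption 2. Then w.p.1 every limit point $x^*$ of $\{x_k\}$ is stationary for $f$. Moreover, w.p.1:*

*(i) if $N_\infty=\infty$, then $\nabla^2f(x^*)\succeq0$;*

*(ii) if $N_\infty<\infty$ in the renewal version, then $p(x^*)=1$.*

*Proof* For $N_\infty=\infty$, apply Lemma 4. For $N_\infty<\infty$, apply Lemma 6. In the look-ahead version take $U=\{x:\nabla f(x)\ne0\}$. In the renewal version take $U=\{x:p(x)<1\}=\{x:\mathbb E\|\nabla F(x,\xi)\|>0\}$. Both sets are open, and hence are countable unions of compact sets. □

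Lemma 4 needs neither validation nor Assumption 2. So if one does impose a floor through optional doublings, any floor tending to infinity, however slowly, makes every limit point second-order stationary.

Theorem 1 says nothing about runs that escape to infinity. Under the global bounds of [7] these can be covered too. The result strengthens the conclusion $\liminf\|\nabla f(x_k)\|=0$ of that paper.

**Theorem 2** *In the setting of Theorem 1, suppose that $\|\nabla F\|$ and $\|\nabla^2F\|$ are bounded by a constant and that $f$ is bounded below. Fix $\rho>0$, and make an optional doubling whenever $\|z_k-x_0\|>\rho N_k^{1/3}$. Then $\nabla f(x_k)\to0$ w.p.1.*

*Proof* If $N_\infty<\infty$, the new rule shows that the iterates are bounded, and Theorem 1 applies. Assume that $N_\infty=\infty$.

Each step has length at most $\bar\Delta$, and each archived point is an earlier $z_i$. Induction gives

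$$\max_{i<k}\|z_i-x_0\|\le\rho N_k^{1/3}+\bar\Delta\log_2(N_k/N_0).$$

So for some constant $C$, the points $x_k$, $z_k$ and $x_{k+1}$ lie in $B_{N_k}$, where $B_N$ is the ball of radius $CN^{1/3}$ about $x_0$.

Cover $B_N$ by a net of spacing $N^{-1/2}$, which has polynomially many points in $N$. At each net point, Hoeffding's inequality bounds the probability of a gradient error above $N^{-2/5}$ by $2n\exp(-cN^{1/5})$, for a constant $c>0$. The Borel–Cantelli lemma and the Hessian bound give, w.p.1,

$$\sup_{B_N}\|\nabla\hat f^N-\nabla f\|=O(N^{-2/5}). \tag{3.2}$$

Integrating from $x_0$, the function $\hat f^N-\hat f^N(x_0)$ is within $O(N^{-1/15})$ of $f-f(x_0)$ on $B_N$.

Put $V_k=\phi_k(x_k)-\phi_k(x_0)$ and $d_k=\phi_k(x_k)-\phi_k(z_k)\ge0$. Within a stage, $V_{k+1}=V_k-d_k$. At a doubling, $z_k\in\mathcal A$, so

$$V_{k+1}\le V_k-d_k+O(N_k^{-1/15}).$$

These errors are summable over the doublings, and $V_k$ is bounded below. Hence $d_k\to0$.

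By Lemma 1, $G_k$ is bounded, and the model error for $\|s\|\le\Delta$ is $O(\delta_k\Delta+\Delta^2)$. If $\|g_k\|$ stayed bounded away from zero along a subsequence, (2.1) would make one fixed radius acceptable for all large $k$ in it. Then $d_k$ would not tend to zero. Thus $g_k\to0$, and Lemma 1 and (3.2) give $\nabla f(x_k)\to0$. □

We next ask when the test of [7] is sound without validation.

**Theorem 3** *Let Assumption 1 hold and use the unvalidated version. W.p.1 every limit point is stationary in each of the following cases:*

*(i) the problem is Gaussian and $N_0\ge2$;*

*(ii) the problem is analytic and $N_0\ge n+1$.*

*If $N_0\le n$ and there are no optional doublings, there is an analytic problem on which the iterates converge to a nonstationary point with positive probability.*

*Proof* By Lemma 4, it is enough to consider runs with $N_\infty=N<\infty$.

(i) Let $\Sigma(x)$ be the covariance matrix of $\nabla F(x,\xi)$. The Gaussian process $D=F_N-F_{N-1}$ is uncorrelated with, and hence independent of,

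$$(F_1,\dots,F_{N-2},\,F_{N-1}+F_N). \tag{3.3}$$

If there were earlier stages, then $N\ge4$, and they used only $F_1,\dots,F_{N/2}$. So (3.3) determines the continuation defined in the proof of Lemma 6.

Fix (3.3), and suppose that the continuation has a limit point $y^*$ in the open set $\{\Sigma\ne0\}$. By Lemma 5, the stage lasts forever only if $\nabla D(y^*)=0$. This has probability zero, because $\nabla D(y^*)$ is normal with covariance $2\Sigma(y^*)$. Hence w.p.1 all limit points lie in $Z=\{\Sigma=0\}$.

W.p.1, $\nabla F_1=\nabla f$ on a fixed countable dense subset of $Z$, and so on all of $Z$ by continuity. Lemma 5 now gives $\nabla f(x^*)=\nabla F_1(x^*)=0$.

(ii) Suppose that $\nabla f(x)\ne0$ and $\nabla F_i(x)=0$ for all $i\le N$. Some partial derivative $h=\partial F/\partial x_{(a)}$ has $h(x,\cdot)\not\equiv0$. By analyticity, each $\xi_i$ is a zero of $h(x,\cdot)$ of finite order. So there are multi-indices $\beta_i$ with

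$$\partial_\xi^{\beta_i}h(x,\xi_i)=0,\qquad \nabla_\xi\partial_\xi^{\beta_i}h(x,\xi_i)\ne0,\qquad i=1,\dots,N .$$

For fixed $(a,\beta_1,\dots,\beta_N)$, these conditions define a manifold of dimension $n+Nd-N$ in the variables $(x,\xi_1,\dots,\xi_N)$. Since $N>n$, its projection to $\Xi^N$ has Lebesgue measure zero. There are countably many choices of the indices, so w.p.1 no such $x$ exists. Lemma 5 completes the proof of (ii).

For the last assertion, take $x_0=0$ and $F(x,(a,b))=\frac12(a^Tx-b)^2$. Let $a$ and $b-a^Tx^\circ$ be independent and standard normal, where $\|x^\circ\|>\bar\Delta$. The only stationary point of $f$ is $x^\circ$, and all interpolation models are exact.

Choose linearly independent $a_1,\dots,a_{N_0}$ close to the unit vector $e_1$, and set $b_i=\frac12\bar\Delta\,a_i^Te_1$. Then $g_0$ is close to $-\frac12\bar\Delta e_1$ and $S_0$ is close to zero, so the first test passes by Lemma 3(b). The system $a_i^Tx=b_i$ has a solution with $\|x\|<\bar\Delta$. Both properties persist in a neighborhood of these data, which has positive probability.

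On that event, the first step solves the system. From then on $S_k=0$ and $\pi_k=0$, so the run stays at a point of norm at most $\bar\Delta$. □

Finally, we show that Assumption 2 is the price of drawing finitely many scenarios. By a *method* we mean any randomized procedure that learns about the law $P$ of $\xi$ only by evaluating the functions $F_i$.

**Theorem 4** *Suppose that $\nabla f(x)\ne0$ and that $A=\{\xi:\nabla F(x,\xi)=0\}$ has positive probability.*

*(i) Suppose that, under the conditional law $P(\cdot\mid A)$, a method converges to $x$ and draws finitely many scenarios with positive probability. Then it does so with positive probability under $P$.*

*(ii) If $F(\cdot,\xi)$ is convex for $\xi\in A$, then the look-ahead version with the standard choice and $x_0=x$ stays at $x$ forever with positive probability.*

*Proof* (i) For some $M$, the event that the method converges to $x$ using only $\xi_1,\dots,\xi_M$ has positive probability under $P(\cdot\mid A)$. This event depends only on those scenarios and on the method's own randomness. Its probability under $P$ is therefore at least $P(A)^M$ times as large.

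(ii) Put $R=\|x\|+\bar\Delta$. Choose $K$ such that $A'=A\cap\{K_R\le K\}$ has positive probability. As long as all scenarios drawn lie in $A'$, the point $x$ minimizes every average. No step is then accepted, and the archive contains only $x$.

Lemma 1 gives $\operatorname{tr}S_k\le CK^2\delta_k^2$ for a constant $C$. This is at most $\tau_k$ from some deterministic index $k_0$ onward. So the run stays at $x$ whenever the first $2^{k_0}N_0+1$ scenarios lie in $A'$. □

For convex sample functions and the standard choice, the look-ahead version is thus almost surely correct from every starting point if and only if Assumption 2 holds.

Part (i), applied to (1.3), shows that no method is almost surely correct on all problems satisfying Assumption 1 while drawing finitely many scenarios on noise-free problems. The renewal version escapes this because it keeps drawing validation scenarios, even when $N_k$ is bounded.

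## 4 Sample Counts and Examples

In this section we use the standard choice and assume that $\mathbb E K_R^2<\infty$ for every $R$. Since $N_k\le2^kN_0$, we have $\delta_k=O(1/N_k)$. Constants in the bounds may depend on the run. Write

$$\ell(N)=\sqrt{\log\log N/N}.$$

**Theorem 5** *Let Assumptions 1 and 2 hold, use the look-ahead version, and suppose that $\inf_k\alpha_k>0$. W.p.1, if the iterates are bounded, then one with $\|\nabla f(x_k)\|\le\varepsilon$ is reached after drawing $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ scenarios, as $\varepsilon\to0$.*

*Proof* If $N_\infty<\infty$, this follows from Theorem 1. Otherwise, let $k$ be the last iteration of a stage. The strong law for $K_R^2$ and Lemma 1 give $\operatorname{tr}S_k=O(1)$. Since the test fails, Lemma 3(b) gives $\|g_k\|=O(N_k^{-1/2})$. By Lemma 1, the same bound holds for $\|\nabla\phi_k(x_k)\|$.

We now use the following known fact. Consider a centered random function on a compact subset of $\mathbb R^n$ whose supremum norm and Lipschitz constant are square integrable. Its sample means are $O(\ell(N))$ in supremum norm w.p.1. This combines the Jain–Marcus central limit theorem with Pisier's law of the iterated logarithm [11, Chapters 10 and 14].

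Applying this fact to the components of $\nabla F-\nabla f$ gives $\|\nabla f(x_k)\|=O(\ell(N_k))$. Every sample number $2^jN_0$ occurs, so the bound follows. □

The next result shows that the algorithm adapts to the noise at its limit without being told which case holds. Let $W_k$ be the number of evaluations of $F$ through iteration $k$. A repeated trial point is evaluated only once.

**Theorem 6** *Let Assumption 1 hold and use either validated version. W.p.1, if $x_k$ converges to a stationary point $x^*$ with $\nabla^2f(x^*)\succ0$, then the following hold.*

*(i) If $p(x^*)=1$, then $N_\infty<\infty$. If also $\nabla^2\hat f^{N_\infty}(x^*)\succ0$, then $\|x_k-x^*\|=o(2^{-k})$ and $W_k=O(k)$.*

*(ii) If $p(x^*)=0$, or if $p(x^*)<1$ in the renewal version, then $N_\infty=\infty$. Moreover, $\|x_k-x^*\|=O(\ell(N_k))$ and $W_k=O(N_k\log N_k)$.*

*Proof* There are at most countably many such points $x^*$, so we may treat $x^*$ as fixed.

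*A local estimate.* Suppose that $\nabla\phi(x^*)=0$ and $H=\nabla^2\phi(x^*)\succ0$. For large $k$, the functions $\phi_k$ are uniformly strongly convex on a fixed ball about $x^*$. Their minimizers $x_k^*$ in that ball satisfy

$$b_k:=\|x_k^*-x^*\|=O(\|\nabla\phi_k(x^*)\|).$$

Put $w_k=x_k-x_k^*$. By Lemma 1, $G_k\to H$ and $g_k=Hw_k+o(\|w_k\|+\delta_k)$. For large $k$, the first trial step is therefore

$$s_k=-G_k^{-1}g_k=-w_k+o(\|w_k\|+\delta_k).$$

Every subsequence has a further subsequence on which either $\|w_k\|\ge c\delta_k$ for some $c>0$, or $\|w_k\|=o(\delta_k)$. In the first case, the actual and predicted reductions both equal $\frac12w_k^THw_k+o(\|w_k\|^2)$, so $s_k$ is accepted. In the second, $\|s_k\|=o(\delta_k)$, so every radius gives the same trial point. Thus late iterations have one trial point, and

$$\|z_k-x_k^*\|=o(\|w_k\|+\delta_k). \tag{4.1}$$

We always have $\phi_{k+1}(x_{k+1})\le\phi_{k+1}(z_k)$. Strong convexity then gives $\|x_{k+1}-x_{k+1}^*\|=O(\|z_k-x^*_{k+1}\|)$. With $e_k=\|x_k-x^*\|$, it follows that

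$$e_{k+1}\le o(e_k+\delta_k)+O(b_k+b_{k+1}). \tag{4.2}$$

(i) W.p.1 every scenario has zero gradient at $x^*$. Suppose that $N_\infty=\infty$. Then the local estimate applies with $b_k=0$, and (4.2) gives $e_k=o(2^{-k})$.

By Lemma 1, each of $g_{k,i}$ and $v_k$ is $O(2^{-k})$ times the value of $K_R$ at its scenario, for a suitable $R$. The averages of $K_R(\xi_i)^2$ are bounded. In the renewal version we also have $K_R(\zeta_k)^2=o(k)$ w.p.1. Hence $\operatorname{tr}S_k=O(k4^{-k})$, which is eventually below $\tau_k$. All late tests pass, a contradiction.

So $N_\infty<\infty$. Under the additional hypothesis, the local estimate applies to $\phi=\hat f^{N_\infty}$. It gives $e_k=o(2^{-k})$ and a bounded cost per iteration.

(ii) Lemma 6 with $U=\{x^*\}$ gives $N_\infty=\infty$. The ordinary law of the iterated logarithm gives $b_k=O(\ell(N_k))$. Since $\ell(N_k)\le2\ell(N_{k+1})$ for large $k$, (4.2) gives $e_k=O(\ell(N_k))$.

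Consider a late stage with sample number $N$. By (4.1), $\|w_{k+1}\|\le\frac12\|w_k\|+\delta_k$ within the stage. After $O(\log N)$ iterations we therefore have $\|g_k\|=O(1/N)$ and $\pi_k(\bar\Delta)=O(1/N^2)$. On the other hand, Lemma 1 and the strong law give

$$\liminf_k\operatorname{tr}S_k\ge\mathbb E\|\nabla F(x^*,\xi)\|^2>0 .$$

Lemma 3(a), with $u=O(1/N)$, shows that the test then fails. So the stage has $O(\log N)$ iterations, each costing $O(N)$ evaluations.

The iterates are bounded, so each stage archives a bounded number of points. Step 4 therefore costs $O(N\log N)$. Summing over the doublings proves the bound on $W_k$. □

Under all the hypotheses of case (i), accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ evaluations. A floor of order $\Delta_k^{-2}$, as in [9, 17], makes the cost per iteration diverge even when there is no noise. In case (ii) the cost is $\varepsilon^{-2}$ up to logarithmic factors.

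We close with three examples.

*White noise.* For $F(x,\xi)=h(x)+\xi$, all interpolated gradients coincide, so $S_k=0$. The look-ahead version with $N_0=1$ draws two scenarios in the entire run.

*The noisy Rosenbrock function.* The main test problem of [7] is a polynomial in $x$ and a normal variable $\xi$. Its derivatives are unbounded, so it violates Assumption 1 of that paper. It satisfies both of our assumptions, and Theorem 1 covers it in every dimension.

*Second-order conditions.* Let $F(x,\xi)=\xi x^2$ with $\xi\sim N(\mu,1)$. The laws of finitely many scenarios under $\mu=1$ and $\mu=-1$ are mutually absolutely continuous. A method that can converge to the minimizer $0$ with finitely many scenarios when $\mu=1$ can therefore converge to the maximizer $0$ when $\mu=-1$. For the look-ahead version, this explains why Theorem 1(i) is restricted to $N_\infty=\infty$.

## 5 Conclusions

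One validation scenario replaces both the accuracy hypothesis of [7] and the sampling floors of later methods. Under local smoothness and integrability, the renewal version has only stationary limit points w.p.1. The look-ahead version has the same guarantee under Assumption 2, and it can draw finitely many scenarios in total. Both versions reuse one sample path across all iterations.

The theorems concern Algorithm 1, which differs from the UOBYQA implementation in [7]. It interpolates on a scaled fixed pattern, backtracks the radius, keeps an archive, and evaluates the Bayes risk exactly. The bounds of Section 4 are asymptotic. We do not prove a worst-case bound on evaluations of the kind given in [8, 9, 17], and we report no numerical experiments. Obtaining such a bound without a floor, presumably under a quantitative form of Assumption 2, is left for future work.
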